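# Consensus with Unconditional Privacy against Active Neighbor Collusion under Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well exact average consensus can hide the agents' states from an active adversary of bounded memory. We consider $N$ labeled agents on a connected graph, with a common clock, bounded integer states, $m$ bits of memory each, and no keys. The adversary corrupts any fixed set of agents, reads and rewrites every message, and has unlimited computing power, but only $S$ bits of memory in total. Fix $\delta>0$, and let $m$ be at least polylogarithmic in $N$, the range of the states, and the inverse of the statistical error. We give an algorithm that returns the exact average when nobody tampers with it. Under attack, it reveals only the sums of the states over disjoint groups of at least $N-S/m-\delta N$ honest agents. If $m$ exceeds $N^2$ by a polylogarithmic factor and the error is below $1/(N+1)$, then the best possible group size for $S=tm$, $t=0,\dots,N-1$, is exactly $N-t$. The running time is polynomial, but large.

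## 1 Introduction

In the average consensus problem, agents compute the mean of their initial states by talking to their neighbors [1]. Everything an agent says or hears passes through these neighbors. The hardest case for privacy therefore arises when all of them collude.

Many algorithms conceal the states with noise. Differentially private methods give up the exact average [2,3]. Methods whose noise cancels keep it, but require an honest neighbor [4,5]. In particular, Gupta, Katz and Chopra [5] obtain perfect privacy over private links against passive coalitions that do not disconnect the honest agents.

Another approach uses public-key cryptography [6,7]. Keys agreed with distant agents can defeat passive neighbors. Without authentication, however, active neighbors can pose as those distant agents. Barak, Canetti, Lindell, Pass and Rabin [8] showed what survives in this setting under computational assumptions: the adversary can do no more than split the honest parties into disjoint groups and run a separate computation with each. Their groups may be singletons, and then a sum gives no privacy.

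Zhang, Ohlson Timoudas and Dahleh [9] proposed secret sharing as a way to resist eavesdropping and the collusion of any number of neighbors. Their algorithm limits the shares that are exposed at one time instant. Neighbors who remember the first share sent on each channel can still interpolate the initial state. This suggests asking how much a coalition must be able to *remember* in order to break privacy.

The natural setting is the bounded storage model of Maurer [10]. It permits unconditional key agreement [11,12] and multiparty computation [13], provided that messages between honest parties are not altered. Authentication in this model starts from a shared or authentically delivered key [14]. Resource bounds have also been used to limit fake identities. Douceur [15] challenges all claimed identities to store incompressible data at the same time. Andrychowicz and Dziembowski [16] use proofs of work, assuming a random oracle and the delivery of honest messages.

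In this work, the adversary controls every link, and the agents have no keys. They do have labels, a common clock, and knowledge of $N$. An adversary with the memory of $t$ agents can always emulate $t$ agents, and so learn the sum of the other $N-t$ states. We show that it can be prevented from isolating any smaller group. This holds up to an additive $\delta N$ for agents with polylogarithmic memory (Theorem 1), and exactly for agents with about $N^2$ bits (Corollary 1). In the latter case, a coalition that has only its members' memory learns nothing beyond the sum of the honest states, even if it surrounds an agent and forges all of its messages. To our knowledge, this is the first unconditional guarantee on the size of the groups in the unauthenticated setting of [8].

Our algorithm uses a storage challenge as in [15], extracts secrets from it as in [11], and applies cancelling masks as in [5]. These ingredients alone do not suffice, because the adversary can transform the data in transit without storing them. The new step is to change the masks only when a randomly chosen partner *guesses* a hash of its stored data. The adversary cannot alter the probability of a correct guess. We show that this forces fair coins, hidden from the adversary, into the masks.

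Throughout, $[N]=\{1,\dots,N\}$, $\log$ is binary, and $x(P)=\sum_{i\in P}x_i$. We write $e_i$ for the $i$-th unit vector and set $e_0=0$. Distance between distributions means total variation distance.

## 2 Preliminaries

This section describes the network and states three lemmas, which are proved in the appendices.

### 2.1 Network graph and broadcast

The agents are the nodes $[N]$ of a connected undirected graph, with $N\ge2$. Each knows $N$ and its own label. Time proceeds in synchronous rounds. In each round, an agent sends one bit to its neighbors, and then updates its $m$ bits of memory using the bits received and fresh private randomness. Agents start with no shared secrets. After a fixed number of rounds, each produces an output from its memory.

A bit is *broadcast* in $N$ rounds. The sender sets a flag to this bit, and the others set their flags to zero. In each round, every agent sends its flag and replaces it by the OR of the flag and the bits received. This needs no knowledge of the graph. It gives no guarantee under tampering.

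### 2.2 Hashing and random sums

A distribution is *$\kappa$-spread* if no value has probability above $2^{-\kappa}$. The first lemma is a standard entropy count.

**Lemma 1.** *Let $0<\eta<1$, $2^{-\kappa}\le\eta/4$ and $2\kappa+1\le\eta b/4$. Let $R_1,\dots,R_L$ be independent and uniform on $\{0,1\}^b$. Let $U$ be any random variable with at most $2^{(1-\eta)Lb}$ values, and let $J$ be uniform on $[L]$ and independent of $(R,U)$. Then there is a bit $\Gamma$, determined by $(R_J,U,J)$, such that with probability at least $\eta/2$ the law of $R_J$ given $(U,J,\Gamma)$ is $\kappa$-spread.*

Let $p=2^{-\ell}$ and $\rho=\lceil\log(32b/p^2)\rceil$. Cut $r\in\{0,1\}^b$, padded with zeros, into elements $r^{(0)},r^{(1)},\dots$ of $\mathbb F_{2^\rho}$. For a seed $a=(\alpha,\beta)\in\mathbb F_{2^\rho}^2$, let $h_a(r)$ be the first $\ell$ bits of $\beta\sum_k r^{(k)}\alpha^k$. The next statement is a form of the leftover hash lemma [17].

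**Lemma 2.** *If $R$ is $\kappa$-spread on $\{0,1\}^b$ and $2^{-\kappa}\le p^2/32$, then at least three quarters of the seeds $a$ satisfy*
$$p/2\le \Pr(h_a(R)=u)\le 3p/2\qquad\text{for all }u\in\{0,1\}^\ell .$$

The last lemma turns fair coins into uniform masks.

**Lemma 3.** *Let $\eta,\gamma\in(0,1)$, let $q\ge8/\eta$ be prime, and let $D\ge1$. There is a list $c_1,\dots,c_n\in\mathbb Z_q^D$, of length $n=O(\eta^{-3}\log(q^D/\gamma))$ and period $O(\eta^{-1}D\log q)$, with the following property. If $I\subseteq[n]$, $|I|\ge\eta n$, and the $X_k$ are independent fair bits, then $\sum_{k\in I}X_kc_k$ is within distance $\gamma$ of uniform.*

## 3 Problem formulation

Agent $i$ holds a state $x_i\in\{0,\dots,B\}$, where $B\ge1$.

An *$S$-bounded adversary* controls a fixed set of corrupted agents. The others form the honest set $\mathcal H$. In each round, the adversary reads everything the honest agents send and then decides everything they receive. It has unlimited computing power and free access to the clock and to a random tape. It carries at most $S$ bits from one round to the next, including the memory of the corrupted agents. The *outcome* of a run consists of the adversary's final memory and the honest outputs.

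**Definition 1 (Group security).** An algorithm is *$(S,g,\varepsilon)$-secure* if, for every $S$-bounded adversary, there are a random pair $(W,\mathcal P)$ and a randomized map $\mathrm{Sim}$ such that

1. the law of $(W,\mathcal P)$ does not depend on the honest states;
2. $\mathcal P$ is a family of disjoint subsets of $\mathcal H$, each of size at least $g$;
3. for all honest states, the outcome is within distance $\varepsilon$ of $\mathrm{Sim}\big(W,\mathcal P,(x(P))_{P\in\mathcal P}\big)$.

**Remark 1.** The adversary may influence the groups, but it learns only their sums. It learns nothing about agents outside the groups. No prior distribution on the states is assumed. We do not ask for correct outputs under tampering, since the adversary can simply cut every link.

**Problem 1.** Given $m$, $S$ and $\varepsilon$, design an algorithm such that

(a) without an adversary, every agent always outputs $\frac1N\sum_jx_j$, and

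(b) the algorithm is $(S,g,\varepsilon)$-secure, with $g$ as large as possible.

## 4 Privacy-preserving consensus based on bounded storage

We first give the algorithm and prove its security. We then show that its group size is optimal.

### 4.1 Privacy-preserving consensus algorithm

Fix $\delta,\varepsilon\in(0,1/2]$, and put
$$\Lambda=\log\frac{NB}{\delta\varepsilon},\qquad \eta=\frac\delta5,\qquad b=\lceil(1-\eta)m\rceil,\qquad \ell=\lceil\log(8N^2)\rceil,\qquad p=2^{-\ell}.$$
Let $q$ be the least prime above $\max(NB,8/\eta)$. Take $c_1,\dots,c_n\in\mathbb Z_q$ from Lemma 3, with $D=1$ and $\gamma=\varepsilon/(2N^2)$. This list is a constant of the algorithm and is known to the adversary. Finally, let
$$M=N\Big\lceil\frac{12}{\eta p}\ln\frac{2N^2n}{\varepsilon}\Big\rceil .$$

Each agent keeps a mask $z_i\in\mathbb Z_q$, initially zero. A tilde marks a value as received, possibly after tampering.

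**Algorithm 1 (Consensus with group security).**

*Masking stage.* For each $i\in[N]$ and $k\in[n]$, run a *batch* of $M$ trials with leader $i$. A trial has four steps, on a fixed schedule.

1. *Stream.* The leader secretly draws a uniform $J\in[N]\setminus\{i\}$. For each $j\ne i$ in turn, it generates and broadcasts, bit by bit, a uniform block $R_j\in\{0,1\}^b$. It stores only $R_J$. Each agent $j\neq i$ stores only its own block $\tilde R_j$.
2. *Call.* The leader draws a uniform seed $a$ and broadcasts $(J,a)$. Each agent $j\ne i$ receives $(\tilde J_j,\tilde a_j)$, and is *called* if $\tilde J_j=j$.
3. *Guess.* Each called agent $j$ draws a uniform $s_j\in\{0,1\}^\ell$ and broadcasts it. The leader receives $\tilde s$.
4. *Transfer.* Each called agent $j$ adds $c_k$ to $z_j$ if $s_j=h_{\tilde a_j}(\tilde R_j)$. The leader subtracts $c_k$ from $z_i$ if $\tilde s=h_a(R_J)$. Nobody announces the result, and the blocks are discarded.

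*Consensus stage.* Each agent in turn broadcasts $y_i=x_i+z_i \bmod q$. Every agent adds these values modulo $q$ and outputs the result divided by $N$.

**Theorem 1.** *There is an absolute constant $C$ such that, if $m\ge C\delta^{-2}\Lambda^2$, then Algorithm 1 uses $m$ bits per agent, takes $O(N^6m\Lambda^2\delta^{-4})$ rounds, and satisfies Problem 1(a). For every $S$, it is $(S,g,\varepsilon)$-secure with*
$$g=N-\frac Sm-\delta N .$$

To see why the guess is there, suppose that the leader simply subtracted a $\mathbb Z_q$-linear hash of the block and its partner added it. The adversary could choose nonzero weights $v_i$ and multiply every block going from $i$ to $j$ by $v_i/v_j$. This takes almost no memory. It gives $\sum_i v_iz_i=0$, and so reveals $\sum_i v_ix_i$.

### 4.2 Security analysis

The increment of the honest masks in a trial is $c_k\Delta$, where $\Delta\in\{-1,0,1\}^{\mathcal H}$ lists the transfers. We attach to each trial a *record*, which exists only in the analysis and leaves at most one bit of $\Delta$ undetermined. Extracting this bit is an instance of the Bernoulli part decomposition [18].

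Put $g_0=N-1-S/b-\eta N$ and $\kappa=\lceil\log(32/(\eta p^2))\rceil$. Since $\kappa=O(\Lambda)$, the conditions on $\kappa$ in Lemmas 1 and 2 hold when $C$ is large.

**Lemma 4.** *Fix the adversary's tape and its memory at the start of a trial with honest leader $i$. Let $A\subseteq\mathcal H\setminus\{i\}$ satisfy $|A|\le g_0$. There is a record that determines the adversary's memory at the end of the trial, and for which one of the following holds:*

*(i) the record determines $\Delta$;*

*(ii) the record specifies a vector $\Delta_0$ and a target $j\in\big(\mathcal H\setminus(A\cup\{i\})\big)\cup\{0\}$, and*
$$\Delta=\Delta_0+X(e_j-e_i),$$
*where $X$ is a fair bit conditionally on the record.*

*Case (ii) has probability at least $\eta p/12$.*

*Proof.* Let $Z$ be the adversary's memory at the end of Step 1, and let $U=(Z,(\tilde R_j)_{j\in A})$. The length of $U$ is at most
$$S+|A|b\le(1-\eta)(N-1)b$$
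bits. No message of Step 1 depends on $J$, so $J$ is independent of $(R,U)$. Take $\Gamma$ from Lemma 1 and set $Y_0=(U,J,\Gamma,a)$. The seed is fresh. By Lemmas 1 and 2, with probability at least $3\eta/8$,
$$p/2\le\Pr\big(h_a(R_J)=u\mid Y_0\big)\le3p/2\qquad\text{for all }u. \tag{1}$$

Let every honest $j\neq i$ draw a guess $s_j$, used only if $j$ is called, and set $Y=(Y_0,s)$. Honest messages in Steps 2 and 3 do not depend on the stored blocks or on the masks. Hence $Y_0$ determines the called honest agents and their seeds, and $Y$ determines $\tilde s$ and the adversary's final memory. The guesses are independent of $Y_0$ and of all blocks. So, under (1), the leader subtracts with probability in $[p/2,3p/2]$ given $Y$.

Let $\nu$ be the number of called honest agents outside $A$ who guess correctly. Given $Y_0$ and all blocks, each is correct with probability $p$, independently of the others. This is true whatever blocks and seeds the adversary delivered. As $p\le1/(8N^2)$,
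$$\Pr(\nu\ge1\mid Y_0)\le Np\le\tfrac18,\qquad \Pr(\nu\ge2\mid Y_0)\le \tfrac12N^2p^2\le\tfrac p{16}.$$
By Markov's inequality, with probability at least $1/2$ over $s$ we have both
$$\Pr(\nu\ge1\mid Y)\le\tfrac12,\qquad\Pr(\nu\ge2\mid Y)\le\tfrac p4. \tag{2}$$

If (1) or (2) fails, let the record be $(Y,\Delta)$. Suppose that both hold. The contribution $\Delta_0$ of the agents in $A$ is determined by $Y$. For each possible target $j$, including $0$, define
$$w=\Pr(\Delta=\Delta_0\mid Y),\qquad w_j=\Pr(\Delta=\Delta_0+e_j-e_i\mid Y).$$
The sum $\sum_jw_j$ is the conditional probability that the leader subtracts and $\nu\le1$. Therefore
$$\frac p4\le\sum_jw_j\le\frac{3p}2\le\frac12-\frac{3p}2\le w .$$

The record consists of $Y$ and a label. If $\Delta=\Delta_0+e_j-e_i$, the label is "target $j$". If $\Delta=\Delta_0$, the label is "target $j$" with probability $w_j/w$. In all remaining cases, the label is $\Delta$ itself.

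Given $Y$, the label "target $j$" occurs together with each of its two values of $\Delta$ with the same probability $w_j$. This is case (ii). Its total probability is at least $\frac{3\eta}8\cdot\frac12\cdot2\cdot\frac p4\ge\frac{\eta p}{12}$. ∎

*Proof of Theorem 1.* Without an adversary, only $J$ is called, and it makes the same test as the leader. Thus $\sum_iz_i=0$ throughout. Since $q>NB$, the output is the exact average.

Besides its block, an agent stores one period of the list, a constant number of elements of $\mathbb Z_q$ and $\mathbb F_{2^\rho}$, and some counters. These take $O(\Lambda^2/\delta+\log m)$ bits, which is at most $m-b$ for large $C$. There are $NnM$ trials of $O(N^2m)$ rounds each, with $n=O(\Lambda\delta^{-3})$ and $M=O(N^3\Lambda/\delta)$. This gives the running time.

*The records.* Fix the adversary's tape. At the start of each batch with an honest leader, set $A=\emptyset$. Apply Lemma 4 to the successive trials, adding each nonzero target to $A$. Call the batch *complete* as soon as the target $0$ has appeared or $|A|>g_0$. In its later trials, and in all trials with a corrupted leader, let the record contain all the randomness of the trial.

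Let $W$ consist of the tape and all records. The masking stage does not use the states, so the law of $W$ does not depend on them. Moreover, $W$ determines the adversary's memory at the end of this stage.

The joint law of the record and increment of a trial depends on the past only through the adversary's memory and the earlier targets of the batch. Earlier records determine both. In particular, it does not depend on the earlier bits $X$. It follows that, conditionally on $W$, all the bits $X$ are independent and fair.

The targets in a batch are distinct and lie in a set of size at most $N$ that contains $0$. So a batch is complete after at most $N$ targets. Divide it into $N$ runs of $M/N$ trials. If it ends incomplete, some run produced no target although Lemma 4 applied throughout. This has probability at most
$$N\exp\Big(-\frac{\eta p}{12}\cdot\frac MN\Big)\le\frac{\varepsilon}{2Nn}.$$
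Hence, except with probability $\varepsilon/2$, all batches with honest leaders are complete. On the exceptional event, put $\mathcal P=\emptyset$. From now on, fix $W$ outside it.

*The groups.* Let $I_{ij}$ be the set of $k$ for which $j$ is a target in the $k$-th batch of leader $i$. Call $(i,j)$ a *link* if $|I_{ij}|\ge\eta n$. The links define an undirected graph on $\mathcal H\cup\{0\}$. Let $\mathcal P$ consist of its components that do not contain $0$.

Take $i\in P\in\mathcal P$, and let $d$ be the number of links $(i,j)$. Since $(i,0)$ is not a link, more than $(1-\eta)n$ batches of $i$ have more than $g_0$ honest targets each. If $g_0\ge0$, then
$$(1-\eta)n\,g_0\le\sum_{j\in\mathcal H}|I_{ij}|\le dn+N\eta n ,$$
so $d\ge g_0-2\eta N$. This inequality is trivial if $g_0<0$. Thus $|P|\ge N-S/b-3\eta N$. For $S\le Nm$ we have $S/b\le S/m+2\eta N$, and therefore $|P|\ge g$. For larger $S$, $g$ is negative.

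*The simulator.* The honest masks are
$$z=z^0+\sum_{i,j}T_{ij}(e_j-e_i),\qquad T_{ij}=\sum_{k\in I_{ij}}X_{ijk}\,c_k, \tag{3}$$
where $W$ determines $z^0$, and the $T_{ij}$ are independent. Replace $T_{ij}$ by an independent uniform element of $\mathbb Z_q$ for each link. By Lemma 3, this changes the law of $z$ by at most $N^2\gamma=\varepsilon/2$.

After the replacement, the links contribute a uniform element of the span of their vectors $e_j-e_i$. Taking a spanning tree in each component shows that this span is
$$V=\{v\in\mathbb Z_q^{\mathcal H}:\ v(P)=0\text{ for all }P\in\mathcal P\}.$$
The law of $y=x+z$ then depends on $x$ only through its coset modulo $V$, which is determined by the sums $x(P)$.

The simulator picks any vector $x'$ with the given group sums and samples $z$ from the modified law. It then runs the consensus stage on $x'+z$, starting the adversary from the memory determined by $W$. In that stage, honest agents use their states only through $y$. The total error is at most $\varepsilon$. ∎

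**Remark 2.** The memory bound was used only at the end of Step 1 of each trial. The guarantee therefore persists if the adversary has unlimited memory at all other times, including the whole consensus stage.

### 4.3 Optimal group size

The converse is the usual impersonation attack [8,15], with its memory counted. It also applies to algorithms that generate and use public keys.

**Theorem 2.** *Consider any algorithm with $m$ bits per agent that satisfies Problem 1(a), and let $\varepsilon<1/(N+1)$.*

*(i) For $t\in\{0,\dots,N-1\}$ and $g>N-t$, it is not $(tm,g,\varepsilon)$-secure.*

*(ii) If it takes at most $S$ rounds, it is not $(S,2,\varepsilon)$-secure.*

*Proof.* (i) Choose a set $Q$ of $N-t$ agents and some $i\in Q$. The adversary corrupts nobody. It runs virtual copies of the $t$ agents outside $Q$, with state zero, and connects $Q$ to these copies in place of the real agents. This takes $tm$ bits. The agents in $Q$ and the copies all output $x(Q)/N$.

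Suppose that a simulator exists, and let $f(x)$ be the probability that it makes agent $i$ output $1/N$. Then $f(e_i)\ge1-\varepsilon$, while $f(0)\le\varepsilon$ and $f(e_j)\le\varepsilon$ for $j\notin Q$.

Every group is larger than $Q$. So either $i$ is in no group, or its group contains some $j\notin Q$. The group sums of $e_i$ therefore equal those of $0$ or those of such an $e_j$. Averaging over $(W,\mathcal P)$ gives
$$1-\varepsilon\le f(e_i)\le f(0)+\sum_{j\notin Q}f(e_j)\le N\varepsilon ,$$
a contradiction.

(ii) Take $Q=\{i\}$. The adversary records the at most $S$ bits sent by $i$. In each round, it recomputes the other $N-1$ virtual agents from this record and its tape. The same argument applies. ∎

**Corollary 1.** *There is an absolute constant $C'$ such that the following holds whenever $\varepsilon<1/(N+1)$ and $m\ge C'N^2\log^2(NB/\varepsilon)$. For $S=tm$ with $t\in\{0,\dots,N-1\}$, the optimal group size in Problem 1 is exactly $N-t$, and one algorithm attains it for all $t$. In particular, $t$ corrupted agents with $tm$ bits in total learn at most $x(\mathcal H)$, up to error $\varepsilon$.*

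*Proof.* Apply Theorem 1 with $\delta=1/(2N)$. Group sizes are integers of value at least $N-t-\frac12$, so they are at least $N-t$. Theorem 2 gives the converse. If $t$ agents are corrupted, the only possible group is $\mathcal H$. ∎

### 4.4 Eavesdropping and repeated averaging

An adversary that only listens cannot leave any honest agent out of the sum.

**Proposition 1.** *In Theorem 1, suppose that $g>N/2$, that the corrupted agents follow the algorithm, and that no message is altered. Then the outcome can be simulated from $x(\mathcal H)$ alone, with error $\varepsilon$.*

*Proof.* In Lemma 4, the entries of $\Delta$ now sum to zero if $J$ is honest. If $J$ is corrupted, then $Z$ contains $R_J$, so $Y$ determines their sum. In either case, $w$ and $w_0$ cannot both be positive. Hence the target $0$ never appears. Outside the exceptional event, $\mathcal P$ thus partitions $\mathcal H$ into sets larger than $N/2$, so $\mathcal P=\{\mathcal H\}$. ∎

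Distributed optimization needs many averages. Independent runs would let the adversary choose different groups each time and compare their sums. This can be prevented.

**Proposition 2.** *Let $m\ge C\delta^{-2}D^2\Lambda^2$. The agents can compute $D$ successive averages, where each new state lies in $\{0,\dots,B\}$ and may depend on the agent's private data and earlier outputs. For every $S$-bounded adversary, the run can be simulated step by step, with total error $\varepsilon$, from the sums of the current states over a single family $\mathcal P$. This family is independent of the data, and its groups have size at least $N-S/m-\delta N$.*

*Proof.* Run the masking stage once, with masks in $\mathbb Z_q^D$ and the corresponding list from Lemma 3. Use coordinate $d$ of the masks for the $d$-th average. The memory overhead becomes $O(D^2\Lambda^2/\delta+\log m)$, and the records and groups are constructed as before.

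In (3), make the linked $T_{ij}$ uniform and condition on the others. The $D$ coordinates of $z$ are then independent, and each is uniform on a known coset of $V$. Given the earlier steps, the $d$-th masked vector is therefore uniform on a coset determined by the current group sums. The simulator samples it and runs the $d$-th consensus stage. ∎

## 5 Example

Consider the cycle $1,2,3,4,5$ used in [9], with $m$ and $\varepsilon$ as in Corollary 1. Let both neighbors of agent 1 collude and control all links, so that $\mathcal H=\{1,3,4\}$.

With only their own memory, $S=2m$, they learn at most $x_1+x_3+x_4$, which the average reveals anyway. With $S=3m$, they can obtain a sum such as $x_1+x_3$. They still learn only one sum, and it contains at least two honest states. With $S=4m$, they obtain $x_1$, whatever algorithm is used.

## 6 Conclusion

For labeled, synchronous agents without keys, privacy against active collusion is governed by the ratio $S/m$. Once the agents' memory is large enough, an adversary with the memory of $t$ agents can isolate a group of $N-t$ agents, and can be kept from isolating a smaller one, on every connected graph.

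Algorithm 1 establishes feasibility and is not meant to be practical. Its running time is far above the lower bound in Theorem 2(ii). Closing this gap and removing the common clock remain open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Subadditivity of entropy gives
$$H(R_J\mid U,J)\ge\tfrac1L H(R_1,\dots,R_L\mid U)\ge\eta b .$$
Set $\Gamma=1$ if the realized value of $R_J$ has probability at most $2^{-2\kappa}$ given $(U,J)$, and $\Gamma=0$ otherwise. Given $(U,J)$ and $\Gamma=0$, fewer than $2^{2\kappa}$ values are possible. Hence $\eta b\le1+2\kappa+b\Pr(\Gamma=1)$, and $\Pr(\Gamma=1)\ge3\eta/4$.

The event that $\Gamma=1$ and $\Pr(\Gamma=1\mid U,J)<2^{-\kappa}$ has probability at most $2^{-\kappa}\le\eta/4$. On the rest of $\{\Gamma=1\}$, every value has conditional probability at most $2^{-2\kappa}/2^{-\kappa}=2^{-\kappa}$. ∎

*Proof of Lemma 2.* The polynomials of two distinct strings agree at fewer than $b$ points $\alpha$. At any other point, their hashes agree with probability $p$ over $\beta$. If $R'$ is an independent copy of $R$, then
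$$\mathbb E_a\sum_u\big(\Pr(h_a(R)=u)-p\big)^2=\Pr\big(h_a(R)=h_a(R')\big)-p\le2^{-\kappa}+b2^{-\rho}\le\frac{p^2}{16}.$$
By Markov's inequality, the sum is at most $p^2/4$ for at least three quarters of the seeds. ∎

## Appendix B: Proof of Lemma 3

Let $\|y\|$ be the distance from $y$ to the nearest integer. For nonzero $\xi\in\mathbb Z_q^D$, call $c$ *bad for $\xi$* if $\|\xi\cdot c/q\|<\eta/16$. A uniform $c$ is bad with probability at most $\eta/8+1/q\le\eta/4$.

Draw $n_0=\lceil13\eta^{-1}\ln q^D\rceil$ independent uniform vectors. By the Chernoff bound, more than $\eta n_0/2$ of them are bad for $\xi$ with probability at most $e^{-\eta n_0/12}<q^{-D}$. So some choice has at most $\eta n_0/2$ bad vectors for every $\xi\ne0$. Repeat it periodically, letting $n$ be the least multiple of $n_0$ with $n\ge128\eta^{-3}\ln(q^D/\gamma)$.

If $|I|\ge\eta n$, at least $\eta n/2$ indices in $I$ are not bad for $\xi$. Since $|\cos\pi y|\le e^{-4\|y\|^2}$, the Fourier coefficient of $\sum_{k\in I}X_kc_k$ at $\xi$ has modulus
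$$\prod_{k\in I}\big|\cos(\pi\,\xi\cdot c_k/q)\big|\le e^{-\eta^3n/128}\le\gamma q^{-D}.$$
By Fourier inversion, the distance from uniform is at most the sum of these moduli over $\xi\ne0$, which is below $\gamma$. ∎
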